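\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{Near-Optimal Decoupled Asynchronous Proximal Optimization on Every Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a decoupled asynchronous method, workers evaluate proximal operators and stochastic gradients of their own data, while the server does only element-wise operations. We determine, up to logarithmic factors, how fast such a system can minimize a strongly convex composite finite sum, separately for every schedule of its jobs. The answer is a shortest-path length $\D$, which we call the depth of the schedule: relative accuracy $\epsilon$ requires $\D=\tilde\Theta(\log(1/\epsilon))$. One accelerated variance reduced method attains this without knowing the schedule or any bound on the delays. The lower bound holds for all randomized algorithms, even those given the schedule in advance. It follows that asynchrony can gain a factor of nearly $\sqrt K$ over waiting for all $K$ data shards, with no similarity between the shards, and that parallel proximal evaluations give no polynomial speedup over an optimal method with one proximal processor.
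\end{abstract}

\section{Introduction}
We study the composite finite-sum problem
\begin{equation}
\min_{x\in\mathbb{R}^d} P(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where each $f_i$ is convex and $L$-smooth, $f$ is $\mu$-strongly convex, and $\kappa=L/\mu$. The convex regularizer $h$ is accessed through $\Prox_{\eta,h}(x)=\arg\min_y \frac1{2\eta}\|y-x\|^2+h(y)$. This operator need not be separable or cheap. For the nuclear norm it requires a singular value decomposition.

On one machine the problem is well understood. Prox-SVRG \cite{xiao} needs $O((n+\kappa)\log\frac1\epsilon)$ stochastic gradients. Katyusha \cite{katyusha} needs $O((n+\sqrt{n\kappa})\log\frac1\epsilon)$, which is essentially optimal \cite{ws}.

On many machines the data are split into shards and jobs finish at irregular times. Analyses of asynchronous variance reduction, with a proximal step \cite{meng,pedregosa} or with acceleration \cite{fang}, commonly assume sampling from the whole dataset and a maximum delay $\tau$. For sharded data, incremental aggregated gradients need $O(\tau\kappa\log\frac1\epsilon)$ iterations \cite{vanli}. There are also guarantees for unbounded delays \cite{dave}, random delays \cite{glasgow} and average inactivity \cite{mifa}, none with the accelerated dependence $\sqrt\kappa$. Tight bounds in terms of dependency graphs or worker speeds are known for stochastic oracles \cite{graph,tr,tyurin}, and for nonconvex finite sums with shared data \cite{freya}. The optimal methods for heterogeneous data in \cite{tr,tyurin} wait for every worker in every step; see \cite{gap} on the difficulty of doing better.

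Decoupling was introduced by Li et al.\ \cite{li}, who moved the proximal step from the server to the workers. Huo, Gu and Huang \cite{huo} added variance reduction, aiming at linear convergence and near-linear speedup when workers sample their own shards and stragglers are not waited for. Their proof treats the local sample as unbiased for $f$, and it assumes that a proximal gradient step removes only a small fraction of the optimality gap. Behind their method lies a basic question: given the times at which the jobs actually run, what is the best possible convergence rate, and can one method always attain it?

We answer this question up to logarithms. We assign a depth $\D$ to each schedule. With $\Lambda=\ln(n\kappa\ln\frac1\epsilon)$ and $O(\Lambda)$ component gradients per job, we prove the following.
\begin{itemize}
\item A new method, DAP-MS, reaches accuracy $\epsilon$ on every schedule with $\D\ge C\Lambda^{5/2}\ln\frac1\epsilon$ (Theorem \ref{upper}).
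\item On every schedule with $\D\le c\Lambda^{-2}\ln\frac1\epsilon$, every randomized algorithm fails on some instance (Theorem \ref{lower}).
\end{itemize}
To our knowledge, this is the first such characterization for strongly convex finite sums. It shows that the $\sqrt\kappa$ sequential steps of acceleration are paid at the root mean square of the shards' latencies instead of their maximum. It also covers stragglers whose identity changes unpredictably.

The closest algorithmic idea is accelerated gradient sliding \cite{sliding}, which evaluates a summand with a small smoothness constant less often. There the algorithm chooses the summand and the timetable. Here both are imposed and revealed online. We also borrow negative momentum \cite{katyusha}, nested control variates \cite{snvrg}, randomized midpoints \cite{shen}, and optimistic correction of delayed gradients \cite{flaspohler}. What joins them is a dyadic iteration that controls the increments of the iterates and of the gradients on all time scales at once. The lower bound adapts the chain constructions and random embeddings of \cite{arjevani,ws} to links of unequal strength.

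\section{Asynchronous Schedules and Their Depth}
The samples are partitioned into $K$ nonempty shards $\mathcal S_k$. Put $n_k=|\mathcal S_k|$, $p_k=n_k/n$ and $F_k=\frac1{n_k}\sum_{i\in\mathcal S_k}f_i$. Shared data is the case $K=1$.

A \emph{gradient job} on shard $k$ submits at most $B$ pairs $(i,x)$ with $i\in\mathcal S_k$ and returns $f_i(x)$ and $\nabla f_i(x)$. A \emph{proximal job} submits one pair $(\eta,x)$ and returns $\Prox_{\eta,h}(x)$. A \emph{schedule} is a sequence of events $1,\dots,T$, each of which is the start or the end of one job. Jobs may overlap arbitrarily, and some may never end. When a job starts, the algorithm chooses its queries from its own random bits and the answers of the jobs that have ended. After event $T$ it outputs a point $\hat x$.

The model allows any number of workers per shard, and communication time is part of a job. Proximal jobs may run on the server, as in traditional methods, or on the workers, as in \cite{li,huo}.

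A \emph{window} $I=(a,b]$ is a set of consecutive events. A job is \emph{inside} $I$ if its start and end both lie in $I$. Let $b_k(I)$ be the number of gradient jobs on shard $k$ inside $I$. Set $q(I)=1$ if no proximal job is inside $I$, and otherwise
\begin{equation}\label{q}
q(I)=\max\Big\{\sum_{k:\,b_k(I)=0}p_k,\ \ \max_{k:\,0<b_k(I)<n_k}\frac{p_k}{b_k(I)}\Big\},
\end{equation}
where empty sums and maxima are zero. Roughly, $q(I)$ is the largest fraction of the data in which something can stay hidden during $I$. It is either $0$ or at least $1/n$. Define
\begin{equation}
\cost(I)=\begin{cases}\min\{1,(\kappa q(I))^{-1/2}\}&q(I)>0,\\ \infty&q(I)=0,\end{cases}
\qquad \D=\min\sum_{m}\cost(I_m),
\end{equation}
where the minimum is over all partitions of $(0,T]$ into windows. We call $\D$ the \emph{depth}. It is finite because a single event costs $\kappa^{-1/2}$.

\section{Decoupled Asynchronous Proximal Multiscale Method (DAP-MS)}
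Algorithms \ref{worker} and \ref{server} describe the workers and the server. The method runs $S$ epochs. Each epoch computes the gradient at a snapshot $\tilde x$ and then makes $U=2^J$ proximal steps, called \emph{ticks}. With $H=2(J+1)$, let $J$ be the least positive integer such that $U^2\ge2^{17}H^5\kappa$, and set
\[
\gamma=\frac{U}{J+1},\quad \eta=\frac{\gamma}{2^{18}H^3L},\quad S=\Big\lceil\log_{4/3}\frac4\epsilon\Big\rceil,\quad B_0=\lceil\ln(12nSU)\rceil .
\]
Thus $U=O(\sqrt\kappa\ln^{5/2}\kappa)$ for $\kappa\ge2$. The constants are not optimized.

\paragraph{Iteration.}
Let $2^{\nu(u)}$ be the largest power of two dividing $u$. An \emph{edge} is an interval $[u-2^j,u]$ with $1\le u\le U$ and $0\le j\le\nu(u)$. Starting from $y_0=z_0=\tilde x$, tick $u$ uses a gradient estimate $v_u$ to compute
\begin{align}
z_u&=\arg\min_z\ \ip{v_u}{z}+h(z)+\frac1{2\eta}\sum_{j=0}^{\nu(u)}\|z-z_{u-2^j}\|^2,\label{z}\\
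y_u&=\frac{z_u+\gamma\sum_{j=0}^{\nu(u)}y_{u-2^j}}{1+\gamma(\nu(u)+1)}.\label{y}
\end{align}
Step \eqref{z} is a single proximal query with step size $\eta/(\nu(u)+1)$.

\paragraph{Clock.}
Let $t_0$ be the event that ends the snapshot phase. Tick $u$ is completed at the first event $t_u$ such that a proximal job is inside $(t_{u-1},t_u]$ and
\begin{equation}\label{clock}
q\big((t_{u-2^j},t_u]\big)\le4^{-j}\qquad(1\le j\le\nu(u)).
\end{equation}
So a fraction $4^{-j}$ of the data may be silent for $2^j$ ticks without stopping the method. The \emph{counter} is the number of completed ticks.

Let $j_k=\min\{j:p_k4^j>1\}$, $\lambda_k=2^{j_k}$ and $j_*=\min\{j:4^j>n\}$. Then $1\le j_k\le j_*$ and $p_k\lambda_k^2\le4$. For an edge $[a,a+2^j]$, equations \eqref{q} and \eqref{clock} give
\begin{equation}\label{count}
b_k\big((t_a,t_{a+2^j}]\big)\ge\begin{cases}m_{kj}:=\lceil p_k4^j\rceil& j_k\le j<j_*,\\ n_k& j=j_*.\end{cases}
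\end{equation}

\paragraph{Control variates.}
For a positive multiple $w$ of $2^j$, let $\pi_j(w)$ be the largest multiple of $2^{j+1}$ strictly below $w$. The interval $[\pi_j(w),w]$ is an edge. For $j_k\le j<j_*$, the first $m_{kj}$ jobs on shard $k$ to finish inside $(t_w,t_{w+2^j}]$ each supply a sample of
\begin{equation}\label{diff}
\nabla f_i(y_w)-\nabla f_i(y_{\pi_j(w)}).
\end{equation}
Let $D_{kj}(w)$ be their average, and put $D_{kj}(0)=0$. For $j=j_*$, the jobs in this window evaluate gradients at $y_w$, from which the server assembles $\nabla F_k(y_w)$ exactly. We call this a \emph{pass}, and likewise the computation of $\nabla F_k(\tilde x)$. If a pass misses a sample, the method stops and fails.

Put $w_j(s)=2^j\max\{0,\lceil s/2^j\rceil-2\}$, so that $s-w_j(s)\le2^{j+1}$. If $w_j(s)>0$, then $\pi_j(w_j(s))=w_{j+1}(s)$ and $w_j(s)+2^j<s$. For $i\in\mathcal S_k$ define
\begin{align*}
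\tilde g_k(s)&=\nabla F_k(y_{w_{j_*}(s)})+\sum_{j=j_k}^{j_*-1}D_{kj}(w_j(s)),\\
d_i(s)&=\nabla f_i(y_s)-\nabla f_i(y_{w_{j_k}(s)}).
\end{align*}
The server has $\tilde g_k(s)$ before $t_s$. If the samples are replaced by their means, $\tilde g_k(s)+d_i(s)$ telescopes to $\nabla F_k(y_s)$.

\paragraph{Reports.}
For each shard the server keeps a tick $r_k$, an estimate $A_k$ of $\sum_{s=1}^{r_k}\nabla F_k(y_s)$, and an estimate $G_k$ of $\nabla F_k(y_{r_k})$. The vector $G_k$ stands in for the ticks after $r_k$ until a new report corrects them. At $t_{u-1}$ the server sets
\begin{equation}\label{v}
\Gamma_u=\sum_kp_k\big(A_k+(u-r_k)G_k\big),\qquad v_u=\Gamma_u-\Gamma_{u-1},\qquad\Gamma_0=0 .
\end{equation}
All vector operations on the server are linear combinations.

\begin{algorithm}[t]
\caption{DAP-MS (Worker). All draws are independent and uniform.}\label{worker}
\begin{algorithmic}
\IF{the job is proximal}
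\STATE Solve the currently posted problem \eqref{z}, if there is one.
\ELSIF{the job is on shard $k$ and starts in a snapshot phase}
\STATE Return $\nabla f_i(\tilde x)$ for $B_0$ draws of $i\in\mathcal S_k$.
\ELSE
\STATE Let $k$ be the shard. Read the counter $u$ and $r=r_k$.
\STATE Return $\nabla f_i(y_w)$ for $B_0$ draws of $i\in\mathcal S_k$, where $w=2^{j_*}\lfloor u/2^{j_*}\rfloor$.
\STATE For each $j_k\le j<j_*$ with $w=2^j\lfloor u/2^j\rfloor>0$, draw $i\in\mathcal S_k$ and return \eqref{diff}.
\STATE If $u>r$, draw $i,i'\in\mathcal S_k$ and $\sigma\in\{r+1,\dots,u\}$, and return the report $(r,u,d_i(\sigma),d_{i'}(u))$.
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{DAP-MS (Server). Answers from earlier phases are ignored.}\label{server}
\begin{algorithmic}
\STATE $\tilde x\leftarrow x_0$.
\FOR{each of $S$ epochs}
\STATE Wait until every shard $k$ has $n_k$ jobs inside this epoch. Assemble $\nabla F_k(\tilde x)$.
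\STATE $y_0,z_0\leftarrow\tilde x$, and $(r_k,A_k,G_k)\leftarrow(0,0,\nabla F_k(\tilde x))$ for all $k$.
\FOR{$u=1$ to $U$}
\STATE Form $v_u$ by \eqref{v} and post problem \eqref{z}.
\STATE Collect answers until $t_u$. Accept a report $(r,u',d,d')$ only if $r=r_k$, and then set
\STATE \quad $A_k\leftarrow A_k+\sum_{r<s\le u'}\tilde g_k(s)+(u'-r)d$, \ $G_k\leftarrow\tilde g_k(u')+d'$, \ $r_k\leftarrow u'$.
\STATE Record $z_u$ and compute $y_u$ by \eqref{y}.
\ENDFOR
\STATE $\tilde x\leftarrow\frac12\tilde x+\frac1{2U}\sum_{u=1}^Uz_u$.
\ENDFOR
\STATE Output $\hat x=\tilde x$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
We use the following assumptions. None of them limits the delays or the differences between shards.

\begin{assumption}Each $f_i$ is convex and $L$-smooth.\end{assumption}
\begin{assumption}$f$ is $\mu$-strongly convex, and $\kappa=L/\mu\ge2$.\end{assumption}
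\begin{assumption}$h$ is proper, closed and convex, and $h(x_0)<\infty$.\end{assumption}
\begin{assumption}\label{obl}The schedule is fixed before the algorithm makes its random choices.\end{assumption}

Throughout, $0<\epsilon\le2^{-10}$, the point $x^*$ minimizes $P$, and $C,c>0$ are absolute constants. The first lemma says that the clock keeps up with the depth.

\begin{lemma}\label{lemclock}
If $\D>S(2+2U/\sqrt\kappa)$, the clock completes $S$ epochs.
\end{lemma}

The second lemma bounds the joint effect of delay and sampling. Within an epoch, set $z_{U+1}=x^*$ and define
\begin{align*}
Q&=\|z_{U+1}-z_U\|^2+\sum_{\text{edges }[a,b]}\|z_b-z_a\|^2,\\
Q_k&=\frac1{n_k}\sum_{i\in\mathcal S_k}\sum_{\text{edges }[a,b]}\|\nabla f_i(y_b)-\nabla f_i(y_a)\|^2,\qquad \bar Q=\sum_kp_kQ_k .
\end{align*}
In the \emph{ideal run}, any gradient missed by a pass is supplied for free.

\begin{lemma}\label{lemerr}
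In every completed epoch of the ideal run,
\[
\E\sum_{u=1}^U\ip{\nabla f(y_u)-v_u}{z_u-x^*}\le2^9H^{3/2}\sqrt{\E Q\ \E\bar Q}.
\]
\end{lemma}

Steps \eqref{z} and \eqref{y} produce negative multiples of $Q$ and $\bar Q$, which absorb this error. This gives the upper bound.

\begin{theorem}\label{upper}
DAP-MS uses $B=O(\Lambda)$ gradients per job. On every schedule with
\[
\D\ge C(\ln\kappa)^{5/2}\ln(1/\epsilon),
\]
its output satisfies $P(\hat x)-P(x^*)\le\epsilon\,[P(x_0)-P(x^*)]$ with probability at least $2/3$.
\end{theorem}

The same quantity governs the lower bound.

\begin{theorem}\label{lower}
Fix $L$, $\mu$, the shards, any $B\ge1$, and any schedule with
\[
\D\le\frac{c\,\ln(1/\epsilon)}{\Lambda(B+\Lambda)}.
\]
In all sufficiently large dimensions, for every randomized algorithm there is an instance satisfying Assumptions 1--3 on which $P(\hat x)-P(x^*)>\epsilon\,[P(x_0)-P(x^*)]$ with probability at least $2/3$. The algorithm may know the schedule and may use arbitrary query points and proximal step sizes.
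\end{theorem}

\section{Examples}
\subsection{Optimal Speedup}
Suppose that shard $k$ has $W_k$ workers, $1\le W_k\le n_k$, each running jobs of duration $\theta_k$ back to back from time $0$. Suppose also that any positive number of processors run proximal jobs of duration $\theta_0$ in the same way.

\begin{proposition}\label{speeds}
The schedule up to time $t$ has $\frac{t}{Ct_*}-1\le\D\le C\sqrt{\ln(2n)}\,\frac t{t_*}+1$, where
\[
t_*=\Big(1+\sqrt{\frac\kappa n}\Big)\max_k\frac{n_k\theta_k}{W_k}+\sqrt\kappa\,\Big(\sum_kp_k\theta_k^2\Big)^{1/2}+\sqrt\kappa\,\theta_0 .
\]
\end{proposition}

Hence, as $\epsilon\to0$, the optimal running time is $t_*\ln\frac1\epsilon$ up to powers of $\Lambda$.

With equal shards, $W$ evenly assigned workers and unit gradient times, $t_*=(n+\sqrt{n\kappa})/W+\sqrt\kappa(1+\theta_0)$. This recovers the mini-batch rate of \cite{katyusha}, and shows that linear speedup ends at about $(n/\sqrt\kappa+\sqrt n)/(1+\theta_0)$ workers. With unequal speeds, a method that waits for all shards in each of $\sqrt\kappa$ steps pays $\sqrt\kappa\max_k\theta_k$. For equal shards the second term of $t_*$ can be about $\sqrt K$ times smaller.

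The last term of $t_*$ does not depend on the number of proximal processors. The speedups from decoupling observed in \cite{li,huo} are measured against methods that take one proximal step per stochastic gradient. Against an optimal method, additional proximal processors gain at most logarithmic factors in the worst case.

\subsection{Moving Stragglers}
Let $n=K\le\kappa$, with one function and one worker per shard. All jobs take unit time, except that the workers take turns running a job of duration $\sqrt K$, with one such job always in progress. Their order is arbitrary and unknown.

A window of duration greater than $2$ has $O(1)$ silent workers, so $q=O(1/K)$. A window of duration greater than $2\sqrt K$ has $q=0$. Every window therefore costs at least its duration divided by $C\sqrt\kappa$, and DAP-MS needs time $\tilde O(\sqrt\kappa\ln\frac1\epsilon)$, as if there were no stragglers. A synchronous accelerated method spends time of order $\sqrt K$ per step, and $\sqrt{K\kappa}\ln\frac1\epsilon$ in total.

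\section{Conclusion}
The depth of a schedule determines the best linear rate for asynchronous composite finite sums up to logarithmic factors, and one decoupled method attains it on all schedules. The exact logarithms remain open. So do schedules that react to the drawn samples, and the complexity in low dimension.

\appendix
\section{Proof of Lemma \ref{lemclock}}
It suffices to partition the events of any epoch, complete or not, at total cost at most $2+2U/\sqrt\kappa$.

Until the snapshot phase ends, some shard has fewer than $n_k$ jobs inside it, so its window has $q>0$ and costs at most $1$. The event $t_0$ alone costs at most $1$.

We show by induction that $(t_0,t_u]$ can be partitioned at cost at most $2u/\sqrt\kappa$. Let $t\ge t_{u-1}$ be an event at which tick $u$ is not yet complete. By the clock rule, $q((t_{u-2^j},t])\ge4^{-j}$ for some $0\le j\le\nu(u)$; take $j=0$ if the proximal job is missing. This window costs at most $2^j/\sqrt\kappa$. Hence $(t_0,t]$ can be partitioned at cost at most
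\[
\frac{2(u-2^j)+2^j}{\sqrt\kappa}\le\frac{2u-1}{\sqrt\kappa}.
\]
This covers an unfinished epoch. Taking $t=t_u-1$ and adding the single event $t_u$ completes the induction. \qed

\section{Proof of Lemma \ref{lemerr}}
By Assumption \ref{obl}, the events $t_u$ and the decisions about which answers are used are deterministic.

Treat $[U,U+1]$ as an additional edge for $z$. Let $Q(a,b)$ and $Q_k(a,b)$ be the parts of $Q$ and $Q_k$ that come from edges contained in $[a,b]$. By dyadic decomposition, every integer interval in $[0,U+1]$ is a concatenation of at most $H$ edges. So, for indices $s,s'\in[a,b]$ at which the vectors are defined,
\begin{equation}\label{osc}
\|z_s-z_{s'}\|^2\le HQ(a,b),\qquad\frac1{n_k}\sum_{i\in\mathcal S_k}\|\nabla f_i(y_s)-\nabla f_i(y_{s'})\|^2\le HQ_k(a,b).
\end{equation}

\paragraph{Step 1: staleness.}
Let $r_k(s)$ be the value of $r_k$ at $t_{s-1}$. A \emph{run} of shard $k$ is a maximal set of ticks $\{\alpha,\dots,\beta-1\}$ on which $r_k(s)$ has one value $r$. Its \emph{span} is $[r,\beta]$, of length $\ell=\beta-r$. We claim:
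\begin{enumerate}
\item[(a)] Each unit segment $[s,s+1]$ lies in at most four spans of a given shard.
\item[(b)] Each span of shard $k$ has $\ell\le3\lambda_k+1\le4\lambda_k$. Each accepted report $(r,u,\cdot,\cdot)$ has $u-r\le3\lambda_k$.
\item[(c)] For each $s$, $\ \sum_kp_k\sum_{\text{spans of $k$ containing }[s,s+1]}\ell^2\le2^{14}H$.
\end{enumerate}

Every acceptance increases $r_k$, so an accepted report was started after the previous acceptance. Let $r^{(1)}<r^{(2)}<\cdots$ be the values of the successive runs. The report that set $r^{(m+1)}$ was accepted before the report that set $r^{(m+2)}$ started, hence before $t_{r^{(m+2)}+1}$. Thus run $m$ has $\beta\le r^{(m+2)}+2\le r^{(m+4)}$ whenever run $m+4$ exists. This proves (a).

Next suppose that $a<a'<a''$ and that $r_k<a$ at $t_{a''}$. Then
\begin{equation}\label{idle}
b_k((t_a,t_{a'}])=0\quad\text{or}\quad b_k((t_{a'},t_{a''}])=0 .
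\end{equation}
Otherwise take a job inside each window. Both prepare reports, so some report is accepted during each of them. The one accepted during the second job started after the acceptance during the first, hence after $t_a$. It sets $r_k\ge a$, a contradiction.

For a run, $r_k=r$ at $t_{\beta-2}$. By \eqref{count} and \eqref{idle}, the interval $[r+1,\beta-2]$ cannot contain two adjacent edges of length $\lambda_k$. Every integer interval of length at least $3\lambda_k-1$ does contain two, so $\ell-3\le3\lambda_k-2$. The same argument applied to $[r+1,u]$ handles an accepted report. This proves (b).

For (c), consider spans with $2^j\le\ell<2^{j+1}$, where $4\le j\le J$. Since $\ell-3\ge3\cdot2^{j-3}$, equation \eqref{idle} shows that the shard has no job inside the window of some edge of length $2^{j-3}$ in $[s-2^{j+1},s+2^{j+1}]$. There are at most $32$ such edges. By \eqref{clock}, the silent shards of each have total weight at most $4^{3-j}$. Using (a), these spans contribute at most $32\cdot4^{3-j}\cdot4\cdot4^{j+1}=2^{15}$. Spans with $\ell<16$ contribute at most $900$. The total is at most $2^{15}(J+1)=2^{14}H$.

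\paragraph{Step 2: the error due to delay.}
Write $g^k_s=\nabla F_k(y_s)$ and
\[
\bar\Gamma_s=\sum_kp_k\sum_{s'=1}^sg^k_{\min\{s',r_k(s)\}},\qquad X_s=\sum_{s'=1}^s\nabla f(y_{s'})-\bar\Gamma_s,\qquad Y_s=\Gamma_s-\bar\Gamma_s .
\]
Then $\nabla f(y_s)-v_s=(X_s-X_{s-1})-(Y_s-Y_{s-1})$. Summation by parts and $z_{U+1}=x^*$ give
\begin{align*}
\sum_{s=1}^U\ip{X_s-X_{s-1}}{z_s-x^*}&=\sum_{s=1}^U\ip{X_s}{z_s-z_{s+1}}\\
&=\sum_kp_k\sum_{\text{runs}}\ \sum_{s'=r+1}^{\beta-1}\ip{g^k_{s'}-g^k_r}{z_{\max\{\alpha,s'\}}-z_\beta}.
\end{align*}
By \eqref{osc}, Cauchy--Schwarz, (a) and (c), this is at most
\begin{equation}\label{mean}
H\sum_kp_k\sum_{\text{runs}}\ell\sqrt{Q_k(r,\beta)\,Q(r,\beta)}\le H\sqrt{4\bar Q}\sqrt{2^{14}HQ}=2^8H^{3/2}\sqrt{Q\bar Q}.
\end{equation}

\paragraph{Step 3: the error due to sampling.}
Index the samples of $d_i(\sigma)$, $d_{i'}(u)$ and \eqref{diff} by $\iota$, in the order in which they are drawn. Let $\xi_\iota$ be the sample minus its mean conditional on all earlier draws. Let $u_\iota$ be the counter read by its job. The $\xi_\iota$ are martingale differences, and $z_{u_\iota}$ depends only on earlier draws. By the telescoping of the control variates,
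\[
Y_s=\sum_\iota\Omega_\iota(s)\,\xi_\iota
\]
with deterministic scalars $\Omega_\iota(s)$ that vanish for $s\le u_\iota$. Put $\omega_\iota(s)=\Omega_\iota(s)-\Omega_\iota(s-1)$ and $V_\iota=\sum_s|\omega_\iota(s)|$. Since $\E\ip{\xi_\iota}{z_{u_\iota}-x^*}=0$,
\[
\E\sum_s\ip{Y_s-Y_{s-1}}{z_s-x^*}=\E\sum_\iota\Big\langle\xi_\iota,\sum_s\omega_\iota(s)(z_s-z_{u_\iota})\Big\rangle .
\]
Expand each $z_s-z_{u_\iota}$ along at most $H$ edges. The inner sum becomes $\sum_{e=[a,b]}c_{\iota e}(z_b-z_a)$ with deterministic coefficients, and $\sum_ec_{\iota e}^2\le HV_\iota^2$ by the triangle inequality. Cauchy--Schwarz over the edges and orthogonality of the $\xi_\iota$ yield
\begin{equation}\label{noise}
\Big|\E\sum_s\ip{Y_s-Y_{s-1}}{z_s-x^*}\Big|\le\sqrt{\E Q}\,\Big(H\sum_\iota V_\iota^2\,\E\|\xi_\iota\|^2\Big)^{1/2}.
\end{equation}
We bound the last sum for one shard, replacing variances by second moments. By \eqref{osc}, the average of $\|d_i(s)\|^2$ over $i\in\mathcal S_k$ is at most $HQ_k(s-2\lambda_k,s)$.

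\emph{Samples $d_i(\sigma)$.} An accepted report has $V_\iota\le p_k(u-r)$, so by (b) it contributes at most $3\lambda_kp_k^2H\sum_{r<s\le u}\E Q_k(s-2\lambda_k,s)$. The ranges $(r,u]$ are disjoint, and an edge lies in $[s-2\lambda_k,s]$ for at most $2\lambda_k$ values of $s$. Since $p_k\lambda_k^2\le4$, the total is at most $24Hp_k\E Q_k$.

\emph{Samples $d_{i'}(u)$.} Such a sample is used only in the run with $r=u$, where $\Omega_\iota(s)=p_k(s-r)$. So $V_\iota\le2p_k\ell$. If an edge with right endpoint $b$ lies in $[r-2\lambda_k,r]$, the span of this run lies in $[b,b+6\lambda_k]$. By (a) and (b), such spans have $\sum\ell\le24\lambda_k$ and $\sum\ell^2\le96\lambda_k^2$. The total is at most $384p_k^2\lambda_k^2H\,\E Q_k\le1536Hp_k\E Q_k$.

\emph{Samples in $D_{kj}(w)$.} Here $\Omega_\iota(s)$ is $p_k/m_{kj}$ times the number of $s'\le s$ with $\min\{s',r_k(s)\}\in(w+2^j,w+2^{j+1}]$. This number is zero while $r_k(s)$ is below that interval. While $r_k(s)$ is in the interval, it increases to at most $2^j+3\lambda_k\le4\cdot2^j$. Afterwards it equals $2^j$. So $V_\iota\le8p_k2^j/m_{kj}$, and the $m_{kj}$ samples have $\sum V_\iota^2\le64p_k$. Each edge equals $[\pi_j(w),w]$ for at most two pairs $(j,w)$, so the total is at most $128p_k\E Q_k$.

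Summing over shards gives $\sum_\iota V_\iota^2\E\|\xi_\iota\|^2\le2^{11}H\,\E\bar Q$. Hence \eqref{noise} is at most $2^6H\sqrt{\E Q\,\E\bar Q}$. Adding the expectation of \eqref{mean} proves the lemma. \qed

\section{Proof of Theorem \ref{upper}}
Consider a completed epoch of the ideal run, with snapshots $\tilde x$ and $\tilde x^+$ and optimality gaps $\Delta$ and $\Delta^+$. Strong convexity of the objective in \eqref{z} gives
\begin{multline*}
\ip{v_u}{z_u-x^*}+h(z_u)-h(x^*)\\
\le\frac1{2\eta}\sum_{j=0}^{\nu(u)}\Big(\|z_{u-2^j}-x^*\|^2-\|z_u-x^*\|^2-\|z_u-z_{u-2^j}\|^2\Big).
\end{multline*}
For each $j$, the edges of length $2^j$ tile $[0,U]$, so the sum over $u$ telescopes:
\begin{equation}\label{zs}
\sum_u\big[\ip{v_u}{z_u-x^*}+h(z_u)-h(x^*)\big]\le\frac{(J+1)\|\tilde x-x^*\|^2-Q}{2\eta}.
\end{equation}

Equation \eqref{y} says that $z_u=y_u+\gamma\sum_{j\le\nu(u)}(y_u-y_{u-2^j})$. Convexity and smoothness of the $f_i$ give
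\[
\ip{\nabla f(y)}{y-y'}\ge f(y)-f(y')+\frac1{2Ln}\sum_i\|\nabla f_i(y)-\nabla f_i(y')\|^2 .
\]
Telescoping in the same way and using $\gamma(J+1)=U$, we obtain
\begin{equation}\label{ys}
\sum_u\ip{\nabla f(y_u)}{z_u-x^*}\ge\sum_u[f(y_u)-f(x^*)]+U[f(y_U)-f(\tilde x)]+\frac{\gamma}{2L}\bar Q .
\end{equation}
Also $\sum_uz_u=\sum_uy_u+U(y_U-\tilde x)$, so
\[
\tilde x^+=\frac{\tilde x}2+\frac1{2U}\sum_uz_u=\frac{y_U}2+\frac1{2U}\sum_uy_u .
\]
Apply Jensen's inequality to $h$ with the first expression and to $f$ with the second. Together with \eqref{zs} and \eqref{ys}, this gives
\[
2U\Delta^+\le U\Delta+\frac{H\|\tilde x-x^*\|^2}{4\eta}-\frac Q{2\eta}-\frac{\gamma\bar Q}{2L}+\sum_u\ip{\nabla f(y_u)-v_u}{z_u-x^*}.
\]
Since $\gamma/(\eta L)=2^{18}H^3$, Lemma \ref{lemerr} and the AM--GM inequality show that the sum of the last three terms has nonpositive expectation. Using $\|\tilde x-x^*\|^2\le2\Delta/\mu$,
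\[
\E\Delta^+\le\Big(\frac12+\frac{2^{15}H^5\kappa}{U^2}\Big)\E\Delta\le\frac34\E\Delta .
\]

By Lemma \ref{lemclock}, all $S$ epochs are completed. Since $(3/4)^S\le\epsilon/4$, Markov's inequality shows that the ideal run succeeds with probability at least $3/4$. A pass on shard $k$ has at least $n_kB_0$ draws, so it misses a given sample with probability at most $e^{-B_0}$. Each shard has at most $SU$ passes. The real and ideal runs therefore agree except with probability $nSUe^{-B_0}\le1/12$. Finally, a job evaluates at most $B_0+\log_2n+4=O(\Lambda)$ gradients. \qed

\section{Proof of Theorem \ref{lower}}
We may assume $T\ge1$. Fix a partition into $N_0$ windows that attains $\D$. Then $N_0\le\D\sqrt\kappa$. Put $N_1=\lceil8B+8\ln(4N_0)\rceil$, which is $O(B+\Lambda)$ under the hypothesis.

\paragraph{Step 1: a chain adapted to the schedule.}
For each window $I$ in order, we append \emph{links} to a chain and specify which functions \emph{hold} them. Use the first case that applies.
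\begin{enumerate}
\item[(i)] No proximal job is inside $I$. Append a link held by $h$, and then one held by all $f_i$.
\item[(ii)] $q(I)=\sum_{k:b_k(I)=0}p_k$. Append one link held by all samples of those shards.
\item[(iii)] $q(I)=p_k/b$ with $0<b=b_k(I)<n_k$. Append $N_1$ links, each held by an independent uniformly random subset of $\mathcal S_k$ of size $\lfloor n_k/b\rfloor$.
\end{enumerate}
Number the links $1,\dots,N$. Let $q_j$ be the value $q(I)$ for the window of link $j$. Let $\varphi_j$ be the fraction of samples holding it, with $\varphi_j=1$ for links of $h$. In all cases $\varphi_j\ge q_j/2$. No two links of $h$ are consecutive.

Put $\rho_j=4/\sqrt{\kappa q_j}$, $\rho_0=0$, $\rho_{N+1}=1$ and $M_j=\rho_{j-1}+\rho_j$. Let $e_1,\dots,e_{N+1}$ be a uniformly random orthonormal family in $\mathbb R^d$. Let $a_j$ be the unit vector along $e_j/\sqrt{M_j}-e_{j+1}/\sqrt{M_{j+1}}$. For a set $\mathcal L$ of links, no two consecutive, define
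\[
\mathcal C(\mathcal L)=\{x:\|x\|\le R,\ |\ip{a_j}{x}|\le\delta\text{ for all }j\in\mathcal L\},\qquad\psi_{\mathcal L}=\tfrac L8\dist^2(\cdot,\mathcal C(\mathcal L)).
\]
This function is convex and $L/4$-smooth. Let $\mathcal L_i^0$ and $\mathcal L_i^1$ be the even and odd links held by $f_i$, and let $\mathcal L_h$ be the links of $h$. Set $x_0=0$ and
\[
f_i(x)=\frac\mu2\|x\|^2-\zeta\ip{e_1}{x}+\psi_{\mathcal L_i^0}(x)+\psi_{\mathcal L_i^1}(x),\qquad h=\psi_{\mathcal L_h}.
\]
Assumptions 1--3 hold because $\mu\le L/2$. We now choose $\zeta$, $R$ and $\delta$.

\paragraph{Step 2: the minimizer.}
The vectors $a_j$, $j\in\mathcal L$, are orthonormal, and clipping along them does not increase the norm. So $\psi_{\mathcal L}(x)=\frac L8\sum_{j\in\mathcal L}(|\ip{a_j}{x}|-\delta)_+^2$ for $\|x\|\le R$. For $\delta=0$ and $x=\sum_j\sqrt{M_j}\,s_je_j$ in this ball,
\[
P(x)=\frac\mu2\Big[\sum_{j=1}^{N+1}M_js_j^2+\sum_{j=1}^N\frac{(s_j-s_{j+1})^2}{\rho_j'}\Big]-\zeta\sqrt{M_1}\,s_1,
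\]
where
\[
\rho'_j=\frac{4(1/M_j+1/M_{j+1})}{\kappa\varphi_j}\le\frac{16}{\kappa q_j\rho_j}=\rho_j .
\]
Starting from $s_{N+1}=1$ and $c_{N+1}=0$, define backwards
\[
c_{j-1}=c_j+M_js_j,\qquad s_j=s_{j+1}+\rho_j'c_j,
\]
and choose $\zeta=\mu c_0/\sqrt{M_1}$. These are the stationarity equations of the quadratic. So they define the minimizer once $R$ exceeds the norm of the resulting point. The recursion gives
\[
\max\{s_1,c_0\}\le\prod_{j=1}^{N+1}(1+M_j)\prod_{j=1}^N(1+\rho_j)\le G:=2\prod_{j=1}^N(1+\rho_j)^3 .
\]
Hence the initial gap is $\mu c_0s_1/2\le\mu G^2/2$, and the last coordinate of the minimizer is $\sqrt{M_{N+1}}>1$. On the ball, the objective converges uniformly to its $\delta=0$ version as $\delta\to0$, and in the coordinates $e_j$ it does not depend on the random choices. By strong convexity we can fix $\delta>0$, independent of $d$, such that
\begin{equation}\label{sol}
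\|x^*\|<R,\qquad\ip{x^*}{e_{N+1}}>1,\qquad P(0)-P(x^*)\le\mu G^2 .
\end{equation}

\paragraph{Step 3: a simulated oracle.}
Maintain a \emph{level} $\phi$, initially $1$. Answer a job that starts at level $\phi$ as if only links $1,\dots,\phi$ existed. If the job queries a holder of link $\phi$, then at its end raise the level to $\phi+1$, unless it is already higher. We then say that link $\phi$ has been \emph{crossed}. Given the holders and the algorithm's random bits, the history while the level is at most $\phi$ is determined by $e_1,\dots,e_\phi$.

The value, gradient and proximal operator of $\psi_{\mathcal L}$ at a point are determined by that point's projection onto $\mathcal C(\mathcal L)$. Let $\bar x$ be a projection computed by the simulation at level $\phi$. It has norm at most $R$. It depends on the family only through $e_1,\dots,e_{\phi'}$, where $\phi'=\phi+1$ if $\phi\in\mathcal L$ and $\phi'=\phi$ otherwise. Every omitted link $j\in\mathcal L$ has $j>\phi'$, so $a_j$ is conditionally uniform on the unit sphere orthogonal to these vectors. Thus
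\[
\Pr\big[|\ip{a_j}{\bar x}|>\delta\big]\le\frac{R^2}{\delta^2(d-N-1)} .
\]
If $\bar x$ satisfies all omitted constraints, it is also the true projection. By a union bound over the finitely many queries, levels and links, the simulated and true runs coincide with probability $1-o(1)$ as $d\to\infty$, uniformly over algorithms.

\paragraph{Step 4: the chain is not crossed.}
We show that, with probability at least $3/4$, the last link of every window is still uncrossed at the end of that window in the simulated run. Suppose this holds for the windows before $I$. Then a job that crosses a link of $I$ by the end of $I$ must be inside $I$. In cases (i) and (ii), no such job can query a holder of the first link of $I$.

Consider a link $j$ in case (iii). Run the simulation with this link held by nobody. List, in order of starting, the queries of those jobs on shard $k$ inside $I$ that start at level $j$. Call the link \emph{slow} if its actual holder set avoids the samples of the first $\lfloor b/2\rfloor$ listed queries, or of all of them if there are fewer. The list is determined by the random bits, the orthonormal family and the holders of earlier links. Conditionally on these, the link is slow with probability at least
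\[
1-\frac b2\cdot\frac{\lfloor n_k/b\rfloor}{n_k}\ge\frac12 .
\]
By the Azuma--Hoeffding inequality, at least $2B$ of the $N_1$ links are slow, except with probability $e^{-N_1/8}\le1/(4N_0)$.

The simulation agrees with this modified run until link $j$ is crossed. So crossing a slow link within $I$ uses more than $b/2$ queries of jobs on shard $k$ inside $I$ that start at level $j$. The jobs on this shard inside $I$ have at most $bB$ queries in total, so $2B$ slow links cannot all be crossed. A union bound over the windows proves the claim.

\paragraph{Step 5: the error.}
If the final level is at most $N$, the simulated output is determined without $e_{N+1}$. As in Step 3, the probability that this happens together with $\|\hat x\|\le R+1$ and $\ip{\hat x}{e_{N+1}}>1/2$ is $o(1)$. By \eqref{sol}, for large $d$ the true output satisfies $\|\hat x-x^*\|\ge1/2$ with probability at least $2/3$. In that case
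\[
\frac{P(\hat x)-P(x^*)}{P(0)-P(x^*)}\ge\frac1{8G^2}=\frac1{32}\prod_{j=1}^N(1+\rho_j)^{-6}.
\]
Since $q_j\ge1/n$, each link of a window $I$ has $\ln(1+\rho_j)\le4\Lambda\,\cost(I)$. Hence $6\sum_j\ln(1+\rho_j)\le24\Lambda N_1\D\le\frac13\ln\frac1\epsilon$ when $c$ is small enough. The ratio is then at least $\epsilon^{1/3}/32>\epsilon$. By averaging, some fixed choice of the holders and of the orthonormal family gives the required instance. \qed

\section{Proof of Proposition \ref{speeds}}
Consider a window $(a,b]$ of finite cost, and let $\tau$ be the time between events $a$ and $b$. We have $1/\cost\le1+\sqrt{\kappa q}$, and $\tau\le(b_k/W_k+2)\theta_k$ for every $k$. There are three cases.
\begin{itemize}
\item If no proximal job is inside, then $\tau\le2\theta_0$.
\item If $q=\sum_{k:b_k=0}p_k$, then $\tau\le2\max_k\theta_k$ and $\tau^2q\le4\sum_kp_k\theta_k^2$.
\item If $q=p_k/b_k$ with $0<b_k<n_k$, then $\tau\le3n_k\theta_k/W_k$ and $\tau\sqrt q\le n_k\theta_k/(W_k\sqrt n)+2\theta_k\sqrt{p_k}$.
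\end{itemize}
In each case $\tau\le Ct_*\cost$. The durations in a partition sum to at least $t-\theta_0$, which gives the lower bound on $\D$.

For the upper bound, cut $[0,t]$ into $\lceil t/\tau\rceil$ intervals of length at most $\tau$, in one of three ways. With $\tau=\theta_0/2$, each window has $q=1$. With $\tau=n_k\theta_k/(2W_k)$, each has $b_k<n_k$ and so $q\ge1/n$. Finally, order the shards so that $\theta_1\ge\dots\ge\theta_K$ and put $P_k=p_1+\dots+p_k$. With $\tau=\theta_k/2$, each window has $q\ge P_k$. Moreover,
\[
\sum_kp_k\theta_k^2\le\Big(\max_kP_k\theta_k^2\Big)\sum_k\frac{p_k}{P_k}\le(1+\ln n)\max_kP_k\theta_k^2 .
\]
Choosing the partition that corresponds to the largest term of $t_*$ gives $\D\le C\sqrt{\ln(2n)}\,t/t_*+1$. \qed

\end{document}
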